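# Trusting the Critics Past the Overshoot: Global Convergence Guarantees for Generatorless WGANs

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust the Critics (TTC), an algorithm of Milne, Bilocq and Nachman, moves a source distribution along the gradients of successive Kantorovich potentials. Its step size is a fraction $\theta$ of the current Wasserstein-1 distance. The known convergence rate expires as soon as a positive amount of mass overshoots its destination. We analyse what happens afterwards. For every finitely supported target and every source with a density, we prove that TTC converges globally once $\theta$ is below an explicit threshold. The error after $n$ steps is $O(D/(\theta n))$, where $D$ is the diameter of the domain. This order is optimal, and the constant does not depend on the dimension or on the number or weights of the data points. Capping the step removes the threshold, and a two-phase schedule gives a geometric rate down to any accuracy. For general targets we show that global convergence is false: for every $\theta$, there are smooth densities at distance comparable to $D$ on which TTC makes no progress. However, if the critics are trained on progressively finer roundings of the target, the same dimension-free rate holds for every compactly supported target.

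## 1 Introduction

A Wasserstein GAN [1] compares a source distribution $\mu$ with a target $\nu$ by training a critic to solve

$$W_1(\mu,\nu)=\sup_{u\ 1\text{-Lipschitz}}\int u\,d\mu-\int u\,d\nu. \tag{1}$$

A maximizer is called a Kantorovich potential. Milne, Bilocq and Nachman [9] proposed to move the source with the critics alone. Starting from $\mu_0=\mu$, their algorithm Trust the Critics (TTC) computes a potential $u_n$ for $(\mu_n,\nu)$ and sets

$$\mu_{n+1}=(I-\eta_n\nabla u_n)_\#\mu_n, \tag{2}$$

with the adaptive step size

$$\eta_n=\theta w_n,\qquad w_n:=W_1(\mu_n,\nu). \tag{3}$$

Suppose that $\mu$ has a density, and let $\ell_0$ be the essential infimum of the distance travelled under an optimal map. The main convergence result of [9], Theorem 2 there, states that for $\theta\in(0,1)$,

$$w_n=(1-\theta)^nw_0\quad\text{as long as}\quad(1-\theta)^nw_0>w_0-\ell_0. \tag{4}$$

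This certifies no error below $w_0-\ell_0$. It covers no steps at all if $\ell_0=0$, as happens for a uniform source on a ball with one data point at its centre.

The obstacle is overshooting. All points move by the same distance, so those near their destinations pass them. The old transport plan then need not be optimal, points may be assigned new destinations, and $w_n$ may increase. We show that this can prevent convergence, and we give conditions under which it does not. Our contributions are the following.

1. We prove that TTC, with the unmodified rule (3) and $\theta$ below an explicit threshold, converges to every finitely supported target, and so to every training set. The rate is dimension-free, holds at every iterate, and requires nothing of $\ell_0$. With a cap on the step, every $\theta\in(0,1]$ is allowed (Theorem 1).
2. We show that this rate is optimal for (3) (Proposition 2). A different schedule extends the geometric convergence in (4) to arbitrary accuracy (Theorem 2).
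3. We show that (3) can fail for smooth targets, for every $\theta$, and that the threshold in Theorem 1 is sharp up to an absolute factor (Proposition 1).
4. We obtain the rate of Theorem 1 for every source and target allowed in [9], by rounding the target at a decreasing sequence of scales (Theorem 3).

Section 2 discusses earlier work, and Section 3 describes how TTC can fail. Section 4 gives the necessary background and states the convergence results. Section 5 discusses their limitations. All proofs are in Appendix A.

## 2 Related work

Descent along trained critics with a constant step was used by Nitanda and Suzuki [12]. The rule (3) and the guarantee (4) are from [9].

The closest later result we know of is in the sequel [10], which takes $\theta=1$. Proposition 7 there shows that one step decreases $W_1$ if more than half of the mass does not overshoot. It gives no conclusion about the limit of the iterates. That paper assumes that the iterates have densities and leaves the proof for future work; Lemma 1 below supplies it for finite targets. It also shows, extending a uniqueness theorem of Hartmann and Schuhmacher [5], that an exact potential determines the optimal map when the target lies on a submanifold of codimension at least two. That map uses a different step length at each point. Our subject is the spatially uniform step used by TTC.

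Malik and Huang [7] study (2) with a constant step. Assuming that the iterates have densities, they obtain a subsequential limit curve as the step tends to zero, which is a different question from convergence to $\nu$. For the quadratic cost they prove exponential convergence to the target [6], but there the iterates stay on a single geodesic and do not overshoot. Xu and Li [15] show that explicit schemes for the Kullback–Leibler divergence can fail through loss of regularity. In our smooth counterexample no regularity is lost.

The rule (3) is an analogue of Polyak's step size [13], and geometrically decreasing steps are also classical in subgradient optimization [4]. The usual analyses rely on convexity, or on weak convexity and a good initialization [3]. We use a Lyapunov function adapted to the target instead. Our geometric estimates are elementary relatives of the non-crossing estimates for transport rays in [2]. Approximating a target from coarse to fine, as in Theorem 3, is a familiar idea in numerical optimal transport [8].

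## 3 Circulation of overshooting data

One might expect overshooting to cause only an error of the size of the step. In fact it can transport mass over long distances. Consider a chain of target points spaced one step apart, with a particle just behind each. Every particle overshoots, lands just behind the next target point, and is reassigned to it. The chain thus acts as a conveyor belt, although it contributes almost nothing to $W_1$. It can return mass to the top of a long transport ray as quickly as TTC moves mass down that ray.

Here and below, $\Omega\subset\mathbb R^d$ is a compact convex set of diameter $D$, and $\mathcal P(\Omega)$ is the set of probability measures on it.

**Proposition 1.** *Let $d\ge2$, and consider TTC with the rule (3).*

*i. For every $\theta\in(0,1]$ there are $\Omega$ and $\mu,\nu\in\mathcal P(\Omega)$ with $C^\infty$ densities such that $W_1(\mu,\nu)>D/17$ and $\mu_n=\mu$ for all $n$, whichever potentials are used.*

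*ii. For every $\theta\in(0,1]$ and $\kappa>1$ there are $\Omega$, $\Delta>0$ and a finitely supported $\nu\in\mathcal P(\Omega)$, with atoms at least $\Delta$ apart, having the following property. For every $n$, some $\mu\in\mathcal P(\Omega)$ with a density satisfies $\theta w_0\le\kappa\Delta$ and $w_n>D/17$.*

*iii. There is a single compactly supported $\nu$ with a density such that, for each $\theta=2^{-j}$ with $j\ge1$, some $\mu\ne\nu$ with a density is a fixed point of TTC for a suitable choice of potential.*

So the hypotheses of [9] do not imply global convergence, even if $\theta$ is required to be below a threshold depending on the target. One must either restrict the target or adjust the algorithm. The next section treats both options.

## 4 Global convergence of TTC

### 4.1 Background on $L^1$ optimal transport

We use the following standard facts [14, Chapters 1 and 3]. For compactly supported probability measures, (1) has a maximizer $u:\mathbb R^d\to\mathbb R$. Its value is the minimum of $\mathbb E|X-Y|$ over couplings $X\sim\mu$, $Y\sim\nu$. A coupling and a 1-Lipschitz function are both optimal if and only if

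$$u(X)-u(Y)=|X-Y|\quad\text{almost surely}. \tag{5}$$

Write $\hat v=v/|v|$. If $u$ is 1-Lipschitz and $u(x)-u(y)=|x-y|>0$, then $u$ decreases at unit rate along $[x,y]$. If $u$ is also differentiable at $x$, then

$$-\nabla u(x)=\frac{y-x}{|y-x|}. \tag{6}$$

We write $\mu\ll\mathcal L_d$ when $\mu$ has a Lebesgue density. In that case $u$ is differentiable $\mu$-almost everywhere.

### 4.2 The algorithm

**Definition 1.** Let $0<\Delta\le D$. A measure $\nu\in\mathcal P(\Omega)$ is *$\Delta$-separated* if its support $S$ is finite and distinct points of $S$ are at least $\Delta$ apart.

Every empirical measure is $\Delta$-separated for some $\Delta$. For such targets the iteration (2) remains well defined after overshooting. Let $\Omega_H$ denote the closed $H$-neighbourhood of $\Omega$.

**Lemma 1.** *Let $\nu\in\mathcal P(\Omega)$ be finitely supported, let $\mu_n\ll\mathcal L_d$ be supported in $\Omega_H$, and let $0<\eta_n\le H$. Then $\mu_{n+1}\ll\mathcal L_d$, and $\mu_{n+1}$ is supported in $\Omega_H$.*

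Alongside (3) we consider the capped rule

$$\eta_n=\min\{\theta w_n,\ \Delta/3\}. \tag{7}$$

All results below hold for every choice of the potentials $u_n$. An *absolute* constant is a number depending on no parameter, and in particular not on $d$.

### 4.3 Convergence results

**Theorem 1.** *There is an absolute constant $C\ge1$ with the following property. Let $\mu,\nu\in\mathcal P(\Omega)$, where $\mu\ll\mathcal L_d$ and $\nu$ is $\Delta$-separated. Let $\theta\in(0,1]$, and define $\mu_n$ by (2) and (7).*

*i. If $\theta W_1(\mu,\nu)\le\Delta/8$, then $\eta_n=\theta w_n$ for all $n$, so the iteration is exactly TTC. For every $n\ge1$,*

$$W_1(\mu_n,\nu)\le\min\Big\{\frac83W_1(\mu,\nu),\ \frac{CD}{\theta n}\Big\}.$$

*ii. Without that condition, $w_n\le w_0+\Delta/3$ for all $n$, and*

$$W_1(\mu_n,\nu)\le\frac{CD}{\theta n}\qquad\text{for all}\quad n\ge\frac{CD}{\Delta}\log\Big(2+\frac{\theta w_0}{\Delta}\Big).$$

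In particular, TTC with any $\theta\le\Delta/(8D)$ converges from every source with a density. By Proposition 1(ii), the constant $1/8$ cannot be replaced by any number greater than $1$ if the rate is to hold for the rule (3).

The proof is built on the quantity

$$L_n^h:=W_1(\mu_n,\nu)-\int\min\{\operatorname{dist}(x,S),h\}\,d\mu_n(x). \tag{8}$$

The integral cancels the cost of oscillating about a data point. As a result, $L_n^h$ is nonincreasing whenever $\eta_n\le h\le\Delta/3$.

The difficulty is to show that it decreases at a definite rate. Surplus mass might remain near a data point, with its particles taking turns at being assigned elsewhere and none of them ever leaving. We exclude this by showing that it forces incompatible inequalities between the points where these particles land.

The geometric rate in (4) cannot persist, even for one data point.

**Proposition 2.** *Let $\Omega$ be the unit ball, $\nu=\delta_0$, $\Delta=D=2$ and $\theta\in(0,1]$. For every $n\ge1/\theta$, some source satisfying the hypotheses of Theorem 1(i) has $w_n\ge D/(192\,\theta n)$.*

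The slowdown occurs because (3) shrinks the step while a little mass still has far to travel. Postponing the decrease restores geometric convergence.

**Theorem 2.** *Let $\mu$ and $\nu$ be as in Theorem 1. In (2), take $N$ steps of size $\Delta/3$, followed by steps of size $2^{-j}\Delta/3$ for $j=1,\dots,J$. Then, for an absolute constant $c>0$,*

$$W_1(\mu_{N+J},\nu)\le2e^{-cN\Delta/D}\,W_1(\mu,\nu)+2^{-J}\Delta/3.$$

Thus $O((D/\Delta)\log(D/\varepsilon))$ critics suffice for any accuracy $\varepsilon\le D/2$.

Finally, let $\nu\in\mathcal P(\Omega)$ be arbitrary. For $j\ge0$, set $\Delta_j=2^{-j}D$. Choose a maximal subset of $\operatorname{spt}\nu$ whose points are at least $\Delta_j$ apart, and let $\nu^j$ be the image of $\nu$ under a Borel nearest-point map onto this set. *TTC with rounding* runs in stages $j=0,1,\dots$, each starting where the previous one ended. Stage $j$ consists of $\lceil4C2^j/\theta\rceil$ steps of (2) and (7), with $(\nu^j,\Delta_j)$ in place of $(\nu,\Delta)$ and with $C$ from Theorem 1.

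**Theorem 3.** *Let $\mu,\nu\in\mathcal P(\Omega)$ with $\mu\ll\mathcal L_d$, and let $\theta\in(0,1]$. The iterates of TTC with rounding have densities and satisfy*

$$W_1(\mu_n,\nu)\le\frac{C'D}{\theta n}\qquad\text{for all }n\ge1,$$

*where $C'$ is absolute. If $\theta\le1/40$, the cap in (7) never changes a step.*

This includes the targets of Proposition 1. For a finite target, it removes all dependence on the separation.

## 5 Discussion and conclusion

### 5.1 Limitations and societal impact

Like (4), our results assume exact potentials and exact values of $W_1$. Critics trained with a gradient penalty solve a different problem [11], and we do not estimate the effect of this. We count steps, and not the cost of computing a critic or a rounding, which may grow rapidly with the dimension. The absolute constants have not been optimized. We leave open whether steps tending to zero give convergence to a general target without rounding.

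Convergence to an empirical measure means reproducing the training data. Theorems 1 and 2 show that exact critics do this at a rate independent of the number of data points, which matters when the data are private.

### 5.2 Conclusion

For a finite target, TTC converges after overshooting provided its steps are small relative to the spacing of the data. Its worst-case error is then of order $D/(\theta n)$. With larger steps, overshooting can sustain a circulation that stops all progress. Rounding the target at the scale of the step prevents this and gives global convergence to every compactly supported target.

## References

[1] M. Arjovsky, S. Chintala and L. Bottou. Wasserstein GAN. arXiv:1701.07875, 2017.

[2] L. Caffarelli, M. Feldman and R. McCann. Constructing optimal maps for Monge's transport problem as a limit of strictly convex costs. *J. Amer. Math. Soc.* 15, 2002.

[3] D. Davis, D. Drusvyatskiy, K. MacPhee and C. Paquette. Subgradient methods for sharp weakly convex functions. arXiv:1803.02461, 2018.

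[4] J.-L. Goffin. On convergence rates of subgradient optimization methods. *Math. Programming* 13, 1977.

[5] V. Hartmann and D. Schuhmacher. Semi-discrete optimal transport: a solution procedure for the unsquared Euclidean distance case. *Math. Methods Oper. Res.* 92, 2020.

[6] Y.-J. Huang and Z. Malik. Generative modeling by minimizing the Wasserstein-2 loss. arXiv:2406.13619, 2024.

[7] Z. Malik and Y.-J. Huang. A differential equation approach for Wasserstein GANs and beyond. arXiv:2405.16351, 2024.

[8] Q. Mérigot. A multiscale approach to optimal transport. *Computer Graphics Forum* 30, 2011.

[9] T. Milne, É. Bilocq and A. Nachman. Trust the Critics: generatorless and multipurpose WGANs with initial convergence guarantees. arXiv:2111.15099, 2021.

[10] T. Milne, É. Bilocq and A. Nachman. A new method for determining Wasserstein 1 optimal transport maps from Kantorovich potentials, with deep learning applications. arXiv:2211.00820, 2022.

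[11] T. Milne and A. Nachman. Wasserstein GANs with gradient penalty compute congested transport. *COLT*, PMLR 178, 2022.

[12] A. Nitanda and T. Suzuki. Gradient layer: enhancing the convergence of adversarial training for generative models. *AISTATS*, 2018.

[13] B. Polyak. Minimization of unsmooth functionals. *USSR Comput. Math. Math. Phys.* 9, 1969.

[14] F. Santambrogio. *Optimal Transport for Applied Mathematicians*. Birkhäuser, 2015.

[15] Y. Xu and Q. Li. Forward-Euler time-discretization for Wasserstein gradient flows can be wrong. arXiv:2406.08209, 2024.

## Appendix A. Proofs of the mathematical results

**Proof of Lemma 1.** By (5) and (6), $\mu_n$-almost every $x$ is sent to

$$F_y(x)=x-\eta_n\frac{x-y}{|x-y|}$$

for some atom $y$. The map $F_y$ is smooth away from $y$, with Jacobian determinant $(1-\eta_n/|x-y|)^{d-1}$. It is therefore a local diffeomorphism outside a closed null set, so preimages of null sets are null. There are finitely many atoms, and hence $\mu_{n+1}\ll\mathcal L_d$.

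The point $F_y(x)$ lies on $[x,y]$ or within $\eta_n$ of $y$. Since $\Omega_H$ is convex, it contains $F_y(x)$ in both cases. ∎

Until the proof of Theorem 3, we assume that $\mu\ll\mathcal L_d$, that $\nu$ is $\Delta$-separated, and that all steps lie in $(0,\Delta/3]$. The rule (7) gives positive steps, since $\mu_n\ne\nu$ by Lemma 1.

Let $X_0\sim\mu$ and $X_{n+1}=X_n-\eta_n\nabla u_n(X_n)$. Given $X_n$, draw $Y_n$ from the conditional law of an optimal coupling of $\mu_n$ and $\nu$. We call an outcome of this probability space a *particle*. Set

$$r_n=|X_n-Y_n|,\qquad s_n=\operatorname{dist}(X_n,S).$$

After discarding a null set, every particle satisfies, for all $n$,

$$Y_n\in S,\quad 0<s_n\le r_n,\quad u_n(X_n)-u_n(Y_n)=r_n,\quad X_{n+1}=X_n+\eta_n\frac{Y_n-X_n}{r_n}.$$

By Lemma 1 we may also assume that $X_n$ is within $2D$ of every atom. Since $(X_{n+1},Y_n)$ couples $\mu_{n+1}$ and $\nu$,

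$$w_{n+1}\le\mathbb E|r_n-\eta_n|. \tag{9}$$

A particle *overshoots* at time $n$ if $r_n<\eta_n$. In that case $X_n$ and $X_{n+1}$ are both within $\Delta/3$ of $Y_n$. So $Y_n$ is the nearest atom to both, and

$$s_n=r_n,\qquad s_{n+1}=\eta_n-r_n. \tag{10}$$

For $h\in(0,\Delta/3]$, write $t_n=\min\{s_n,h\}$. Then $L_n^h=\mathbb E[r_n-t_n]$, and

$$0\le L_n^h\le w_n\le L_n^h+h. \tag{11}$$

**Lemma 2.** *Suppose that $\eta_n\le h$. Define*

$$a_n=\begin{cases}0&\text{if }r_n<\eta_n,\\ \eta_n+t_{n+1}-t_n&\text{otherwise,}\end{cases}\qquad g_n=|X_{n+1}-Y_n|-u_{n+1}(X_{n+1})+u_{n+1}(Y_n).$$

*Then $a_n,g_n\ge0$ and $L_n^h-L_{n+1}^h=\mathbb E[a_n+g_n]$.*

*Proof.* Nonnegativity holds because $\min\{\operatorname{dist}(\cdot,S),h\}$ and $u_{n+1}$ are 1-Lipschitz. In both cases of the definition,

$$a_n=r_n-|r_n-\eta_n|+t_{n+1}-t_n.$$

In the first case this follows from (10), as $t_n=s_n$ and $t_{n+1}=s_{n+1}$. Also $\mathbb Eg_n=\mathbb E|r_n-\eta_n|-w_{n+1}$. Adding the expectations gives the identity. ∎

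**Lemma 3.** *Under the rule (7) with $\theta\le1$, there is no $n$ with $\eta_n<\eta_{n+1}<\eta_{n+2}$.*

*Proof.* Suppose that $\eta_n<\eta_{n+1}$. Set $\beta_k=|r_k-\eta_k|-r_k$. Then $\beta_k\le\eta_k$, and $\beta_k=-\eta_k$ for a particle that does not overshoot at time $k$. Hence

$$\beta_n+\beta_{n+1}\le\eta_{n+1}-\eta_n$$

if at least one of the two steps is not an overshoot. If both are overshoots, (10) gives $r_{n+1}=\eta_n-r_n$, and equality holds. By (9) and (7),

$$w_{n+2}-w_n\le\eta_{n+1}-\eta_n\le w_{n+1}-w_n.$$

Thus $w_{n+2}\le w_{n+1}$, and so $\eta_{n+2}\le\eta_{n+1}$. ∎

The following estimate is the main step.

**Proposition 3.** *There is an absolute constant $c_1>0$ with the following property. Let $h\le\Delta/3$. Suppose that $\eta_n,\dots,\eta_{n+N-1}$ lie in $[h/3,h]$, and that no three consecutive ones are strictly increasing. Then*

$$L_{n+N}^h\le2e^{-c_1Nh/D}L_n^h.$$

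*Proof.* Let $M>36$ be a sufficiently large absolute integer, and set $\epsilon=h/M$. We show that any block of $2M+1$ of these steps, relabelled to start at time $0$, satisfies

$$L_{2M+1}^h\le\Big(1-\frac{\epsilon}{3D}\Big)L_0^h. \tag{12}$$

Applying this to $\lfloor N/(2M+1)\rfloor$ blocks, and Lemma 2 to the remaining steps, proves the proposition with $c_1=1/(3M(2M+1))$.

Set $Z=\sum_{k=0}^{2M}(a_k+g_k)$, so that $\mathbb EZ=L_0^h-L_{2M+1}^h$. Call a particle *quiet* if $Z\le\epsilon$.

**Step 1: a quiet particle stays near one atom.** Let $0\le k\le2M$. If a quiet particle does not overshoot at time $k$, then

$$t_{k+1}=t_k-\eta_k+a_k<t_k-h/4. \tag{13}$$

In particular $s_{k+1}=t_{k+1}<h$. The atom nearest to $X_{k+1}$ is then within

$$s_{k+1}+\eta_k=t_k+a_k\le h+\epsilon<\Delta/2$$

of $X_k$, so it is also the atom nearest to $X_k$.

Together with (10), this shows that a quiet particle has the same nearest atom at all times $0,\dots,2M+1$. We call this atom its *home*. It also shows that

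$$s_0-t_0\le a_0,\qquad s_k=t_k<h\quad(1\le k\le2M+1). \tag{14}$$

Whenever a quiet particle overshoots, $Y_k$ is its home.

**Step 2: reduction to a claim.** We will prove the following.

> For every atom $y$ there is a time $k\in\{0,\dots,2M\}$ at which all quiet particles with home $y$ have $Y_k=y$.

Since $Y_k\sim\nu$, the claim implies that the quiet particles with home $y$ have total mass at most $\nu(\{y\})$. We can therefore couple $\mu_0$ with $\nu$ by sending each quiet particle home and coupling the remaining mass arbitrarily. By (14) and Markov's inequality,

$$L_0^h\le\mathbb E\big[(s_0-t_0)\mathbf 1_{Z\le\epsilon}\big]+2D\,\mathbb P(Z>\epsilon)\le\Big(1+\frac{2D}\epsilon\Big)\mathbb EZ\le\frac{3D}{\epsilon}\,\mathbb EZ.$$

This is (12).

Suppose now that the claim fails for some atom, which we take to be the origin. For each $k\in\{0,\dots,2M\}$, choose a quiet particle $Q_k$ with home $0$ and $Y_k\ne0$. It does not overshoot at time $k$.

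**Step 3: finding nearly equal steps.** Let $m$ maximize $\eta_k+\epsilon k$ over $0\le k\le2M$. Comparison with $k=2M$ gives $m\ge M$. Also,

$$\eta_j\le\eta_m+(m-j)\epsilon\qquad(0\le j\le m). \tag{15}$$

Let $\mathcal I=\{m-4,\dots,m\}$. We show by downward induction that, for $k\in\mathcal I$,

$$Q_k\text{ overshoots at time }k-1,\qquad (s_{k-1}+s_{k+1})(Q_k)\le12\epsilon,\qquad \eta_{k-1}\ge\eta_k-\epsilon. \tag{16}$$

The cases already treated give $\eta_k\ge\eta_m-4\epsilon$. By (13), a quiet particle cannot make four consecutive steps without overshooting. So the last time $j<k$ at which $Q_k$ overshoots exists, and $j\ge k-3$. Use (10) at time $j$, (13) at times $j+1,\dots,k$, and then (15). For the particle $Q_k$ this gives

$$0\le s_j+s_{k+1}\le\eta_j-\eta_k+\epsilon-(k-1-j)\frac h3\le12\epsilon-(k-1-j)\frac h3.$$

Since $M>36$, we must have $j=k-1$, and (16) follows.

Rescale lengths so that $\eta_m=1$. Then $\epsilon\le3/M$, and $|\eta_k-1|\le5\epsilon$ for $m-5\le k\le m$. In the rest of the proof, the constants in $O(\cdot)$ are absolute and independent of $M$. For unit vectors, $v\approx v'$ means $|v-v'|=O(\sqrt\epsilon)$.

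For $i\in\mathcal I$, let $p_i,q_i,z_i$ be the positions of $Q_i$ at times $i-1,i,i+1$. Let $e_i$ be its unit direction of motion at time $i$. By (16),

$$0<|p_i|,|z_i|\le12\epsilon,\qquad q_i=p_i-\eta_{i-1}\hat p_i=z_i-\eta_ie_i. \tag{17}$$

In particular $\hat p_i\approx e_i$.

**Step 4: the directions agree.** Normalize all potentials to vanish at $0$. Let $y_i\ne0$ be the value of $Y_i$ for $Q_i$. Since $|y_i-q_i|>\Delta-h\ge2\eta_i$, the point

$$b_i:=z_i+\eta_ie_i$$

lies on $[z_i,y_i]$. The function $u_i$ decreases at unit rate from $q_i$ through $z_i$ to $b_i$. Hence $u_i(\pm e_i)=\mp1+O(\epsilon)$.

It follows that, for a unit vector $v$,

$$u_i(-v)\ge1-O(\epsilon)\quad\text{or}\quad u_i(v)\le-1+O(\epsilon)\qquad\Longrightarrow\qquad v\approx e_i. \tag{18}$$

Indeed, either hypothesis and the Lipschitz bound give $|v+e_i|\ge2-O(\epsilon)$, and $|v-e_i|^2=4-|v+e_i|^2$.

Let $i,i+1\in\mathcal I$. The bound $g_i\le\epsilon$ for $Q_i$ gives

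$$u_{i+1}(z_i)-u_{i+1}(b_i)\ge|z_i-y_i|-\epsilon-|b_i-y_i|=\eta_i-\epsilon.$$

Thus $u_{i+1}(e_i)\le-1+O(\epsilon)$, and (18) gives $e_i\approx e_{i+1}$.

Now let $i,i+2\in\mathcal I$, and follow $Q_i$ further. It overshoots at time $i+1$, since otherwise (13) would make $t_{i+2}$ negative. Its position at time $i+2$ is therefore

$$x=z_i-\eta_{i+1}\hat z_i=-\hat z_i+O(\epsilon).$$

If it overshoots at time $i+2$, then $u_{i+2}(x)=|x|$. If it does not, (13) shows that its next position $x'$ has $|x'|=O(\epsilon)$, and $u_{i+2}(x)=\eta_{i+2}+u_{i+2}(x')$. In both cases $u_{i+2}(-\hat z_i)\ge1-O(\epsilon)$, so $\hat z_i\approx e_{i+2}$ by (18).

We have shown that

$$\hat p_i\approx e_i\approx e_m\quad(i\in\mathcal I),\qquad\hat z_i\approx e_m\quad(m-4\le i\le m-2). \tag{19}$$

**Step 5: a quadratic estimate.** We claim that for $i\in\mathcal I$,

$$0<|x|\le12\epsilon,\quad\hat x\approx e_m,\quad u_i(x)=|x|\qquad\Longrightarrow\qquad|x|\le|z_i|^2. \tag{20}$$

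We use the elementary inequality

$$|b+v|\le|b|+\hat b\cdot v+\frac{|v|^2}{2|b|}\qquad(b\ne0). \tag{21}$$

With $b=\pm\eta_ie_i$ and $v=z_i$, it gives $|b_i|+|q_i|\le2\eta_i+|z_i|^2/\eta_i$. Since $\hat x\approx\hat b_i$, it also gives $|b_i-x|\le|b_i|-|x|/2$ when $M$ is large. Therefore

$$\begin{aligned}|x|+2\eta_i&=\big(u_i(x)-u_i(b_i)\big)+\big(u_i(q_i)-u_i(0)\big)\\&\le|x-b_i|+|q_i|\le2\eta_i+\frac{|z_i|^2}{\eta_i}-\frac{|x|}2.\end{aligned}$$

As $\eta_i\ge2/3$ for large $M$, this proves (20).

**Step 6: the contradiction.** By hypothesis, there is $k\in\{m-4,m-3\}$ with $\eta_{k+1}\le\eta_k$.

The particle $Q_{k+1}$ overshoots at time $k$, so $u_k(p_{k+1})=|p_{k+1}|$. By Step 4, $Q_k$ overshoots at time $k+1$, so $u_{k+1}(z_k)=|z_k|$. In view of (19), we may apply (20) to both points:

$$|p_{k+1}|\le|z_k|^2\le|z_{k+1}|^4. \tag{22}$$

On the other hand, $\hat z_{k+1}\approx e_{k+1}$ by (19). For large $M$, (17) and (21) then give

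$$\eta_k-|p_{k+1}|=|q_{k+1}|=|\eta_{k+1}e_{k+1}-z_{k+1}|\le\eta_{k+1}-\tfrac12|z_{k+1}|.$$

Since $\eta_{k+1}\le\eta_k$, this and (22) imply

$$|z_{k+1}|\le2|p_{k+1}|\le2|z_{k+1}|^4.$$

For large $M$ this contradicts $0<|z_{k+1}|\le36/M$. The claim of Step 2 follows. ∎

The next lemma shows that once $L_n^h$ is small, the adaptive step falls below a fixed fraction of $h$.

**Lemma 4.** *Let $\theta\le1$ and $h\le\Delta/3$. If $\eta_n=\min\{\theta w_n,h\}$ and $\theta L_n^h\le3h/8$, then $\theta w_{n+1}\le\frac{19}{20}h$.*

*Proof.* By convexity, $|t-\eta_n|\le\eta_n+t(1-2\eta_n/h)$ for $t\in[0,h]$. Hence

$$|r_n-\eta_n|\le(r_n-t_n)+|t_n-\eta_n|\le r_n+\eta_n(1-2t_n/h).$$

Set $x=\theta w_n/h$. Using (9) and $\mathbb Et_n=w_n-L_n^h$, we get

$$\frac{\theta w_{n+1}}h\le x+\min\{x,1\}\Big(\frac74-2x\Big).$$

The right side is at most $121/128<19/20$ for $x\le1$, and at most $3/4$ for $x\ge1$. ∎

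**Proof of Theorem 1.** We start with part ii. Lemma 2 and (11), with $h=\Delta/3$, give $w_n\le w_0+\Delta/3$.

Suppose that $h\le\Delta/3$ and $n$ satisfy

$$\eta_k=\min\{\theta w_k,h\}\qquad\text{for all }k\ge n. \tag{23}$$

Then $L_k^h$ is nonincreasing for $k\ge n$. Set

$$N=\Big\lceil\frac{D}{c_1h}\log\Big(2+\frac{6\theta w_n}h\Big)\Big\rceil.$$

If $\theta L_{n+N}^h>3h/8$, then by (11) the steps $\eta_n,\dots,\eta_{n+N-1}$ all lie in $[3h/8,h]$. Lemma 3 and Proposition 3 then give $\theta L_{n+N}^h\le h/3$, a contradiction. So $\theta L_k^h\le3h/8$ for all $k\ge n+N$, and Lemma 4 yields

$$\theta w_k\le\tfrac{19}{20}h\qquad\text{for all }k\ge n+N+1.$$

In particular, (23) holds with $(\frac{19}{20}h,\,n+N+1)$ in place of $(h,n)$.

By (7), condition (23) holds for $(\Delta/3,0)$. Set $h_j=(19/20)^j\Delta/3$. Repeating the argument gives times $n_1<n_2<\cdots$ such that $\theta w_k\le h_j$ for all $k\ge n_j$. For an absolute constant $C_1$, they satisfy

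$$n_1\le\frac{C_1D}\Delta\log\Big(2+\frac{\theta w_0}\Delta\Big),\qquad n_{j+1}-n_j\le\frac{C_1D}{h_j}\quad(j\ge1).$$

If $n_j\le n\le n_{j+1}$, summing the geometric series gives $n-n_1\le20C_1D/h_j$. Hence

$$\theta w_n\le\frac{40C_1D}{n}\qquad\text{for all }n\ge2n_1, \tag{24}$$

which proves part ii.

For part i, take $h=\frac83\theta w_0\le\Delta/3$. The inequalities $\theta w_n\le h$ and $\theta L_n^h\le3h/8$ hold at $n=0$. If they hold at $n$, then $\eta_n=\theta w_n=\min\{\theta w_n,h\}$, and Lemmas 2 and 4 show that they hold at $n+1$. Thus $\eta_n=\theta w_n$ and $w_n\le\frac83w_0$ for all $n$.

For $n\ge2n_1$ the rate is (24). For $1\le n<2n_1\le2C_1D/\Delta$, we have $\theta w_n\le\Delta/3\le C_1D/n$. ∎

**Proof of Proposition 2.** Set $p=1/(24\theta n)$. Let $\mu$ place mass $p$ uniformly on $\{1/2\le|x|\le1\}$ and the rest uniformly on $\{|x|\le p\}$. Then $w_0\le2p$, so $\theta w_0\le1/(12n)\le\Delta/8$.

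By Theorem 1(i), every step is at most $1/(4n)$. After $n$ steps the outer mass is still at distance at least $1/4$ from the origin. Hence $w_n\ge p/4=D/(192\,\theta n)$. ∎

**Proof of Theorem 2.** Proposition 3 gives $L_N^{\Delta/3}\le2e^{-c_1N\Delta/(3D)}w_0$.

Next suppose that $\eta_n=h/2$, where $h\le\Delta/3$. We claim that every particle satisfies

$$|r_n-h/2|-\min\{s_{n+1},h/2\}\le r_n-\min\{s_n,h\}.$$

For an overshoot, both sides vanish by (10). Otherwise $|r_n-h/2|=r_n-h/2$, and the inequality follows from $s_{n+1}\ge s_n-h/2$.

Taking expectations and using (9), we obtain $L_{n+1}^{h/2}\le L_n^h$. Apply this $J$ times, and then use (11) with $h=2^{-J}\Delta/3$. ∎

**Proof of Theorem 3.** The measure $\nu^j$ is $\Delta_j$-separated, and maximality gives $W_1(\nu^j,\nu)\le\Delta_j$. By Lemma 1, all iterates have densities and are supported in $\Omega_{D/3}$. We apply Theorem 1 on this convex set, whose diameter is at most $2D$.

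We show by induction that stage $j$ starts within distance $4\Delta_j$ of $\nu$. This holds for $j=0$. If it holds for $j$, the stage starts within $5\Delta_j$ of $\nu^j$. Its length is at least $4C2^j/\theta\ge C2^{j+1}\log7$. By Theorem 1(ii), it ends within $\Delta_j$ of $\nu^j$, and hence within $2\Delta_j=4\Delta_{j+1}$ of $\nu$.

Theorem 1(ii) also shows that every iterate $\mu_n$ produced in stage $j$ satisfies

$$W_1(\mu_n,\nu)\le5\Delta_j+\Delta_j/3+\Delta_j\le7\Delta_j.$$

Its index satisfies $n\le\sum_{i\le j}\lceil4C2^i/\theta\rceil\le16C2^j/\theta$. The rate follows with $C'=112C$.

If $\theta\le1/40$, then $5\theta\Delta_j\le\Delta_j/8$, so Theorem 1(i) applies in every stage. ∎

**Proof of Proposition 1.** All three parts use the same construction. Identify $\mathbb R^2$ with a coordinate plane in $\mathbb R^d$. Set $K=\lceil4/\theta\rceil$ and

$$R=[-K-1,K+1]\times[0,2K].$$

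Let $\Omega$ be the closed $1/8$-neighbourhood of $R$ in $\mathbb R^d$. Its diameter satisfies $D\le2\sqrt2K+9/4<17/\theta$.

Let $P$ be the set of $8K+4$ integer points on the perimeter of $R$. For $p\in P$, let $p+e_p$ be the next such point counterclockwise. Set $F=\{(i,0):|i|\le K\}\subset P$, and define

$$U(p)=\begin{cases}-p_1&\text{if }p\in F,\\ \mp(K-p_2/2)&\text{if }p_1=\pm(K+1),\\ 0&\text{if }p_2=2K.\end{cases}$$

For distinct $p,q\in P$ that are not both in $F$, we have

$$|U(p)-U(q)|\le\max\{|p-q|-1,\ |p-q|/2\}\le|p-q|-\tfrac12. \tag{25}$$

To check the first inequality, there are three cases.

- If one point is on the top side, or both are on the same vertical side, the difference is at most $|p-q|/2$.
- If they are on opposite vertical sides, it is at most $2K\le|p-q|-2$.
- If $p=(i,0)\in F$ and $q=(\pm(K+1),j)$, it equals $|(K\mp i)-j/2|\le\max\{K\mp i,\ j/2\}$.

On the closed ball $B(p,1/8)$, set $u(x)=U(p)-e_p\cdot(x-p)$. On the balls centred in $F$ this is the single function $-x_1$. By (25), $u$ is therefore 1-Lipschitz on the union of all the balls. Extend it to a 1-Lipschitz function on $\mathbb R^d$.

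Fix $\sigma\in(0,1/16]$ and set $\lambda=4(1/\theta-\sigma)/K\in(0,1)$. Let $X$ be uniform on $P$. Set $Y=X+\sigma e_X$, except that when $X\in F$ we take $Y=(K+\sigma,0)$ with probability $\lambda$. Then $Y-X$ is always a positive multiple of $e_X$, and

$$u(X+z)-u(Y+z)=|X-Y|\qquad\text{for }|z|\le1/16. \tag{26}$$

Moreover,

$$\mathbb E|X-Y|=\sigma+\frac{\lambda}{8K+4}\sum_{|i|\le K}(K-i)=\sigma+\frac{\lambda K}4=\frac1\theta.$$

Let $\xi$ be independent of $(X,Y)$, with a smooth density supported in $B(0,1/16)$.

*Part i.* Let $\mu$ and $\nu$ be the laws of $X+\xi$ and $Y+\xi$. By (26) and (5), this coupling is optimal and $u$ is a potential. Thus $W_1(\mu,\nu)=1/\theta>D/17$, and $\eta_0=1$.

By (5) and (6), every potential has gradient $-e_X$ at $X+\xi$ almost surely. So $\mu_1$ is the law of $X+e_X+\xi$. This equals $\mu$, because $p\mapsto p+e_p$ permutes $P$.

*Part ii.* Choose $\sigma$ so that $\kappa(1-2\sigma)>1$. Let $\nu$ be the law of $Y$. Its atoms are at least $\Delta=1-2\sigma$ apart. Let $\mu^*$ be the law of $X$. For $\rho\in(0,1]$, let $\mu_n^\rho$ be the TTC iterates started from the law of $X+\rho\xi$; they are defined by Lemma 1.

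We show by induction on $n$ that $\mu_n^\rho\to\mu^*$ weakly as $\rho\to0$, with uniformly bounded supports. This is clear for $n=0$. If it holds for $n$, then $w_n\to1/\theta$ and $\eta_n\to1$. Every weak limit of optimal couplings of $(\mu_n^\rho,\nu)$ is optimal for $(\mu^*,\nu)$.

The measures $\mu^*$ and $\nu$ have disjoint supports, and their potential $u$ is differentiable on $P$. By (5) and (6), such a limit is concentrated on pairs $(p,y)$ with $y\ne p$ and $(y-p)/|y-p|=e_p$. The update

$$(x,y,\eta)\mapsto x+\eta\frac{y-x}{|y-x|}$$

is continuous where $x\ne y$. Hence $\mu_{n+1}^\rho$ converges to the law of $X+e_X$, which is $\mu^*$, and the supports remain bounded.

For fixed $n$, it follows that $\theta w_0\to1<\kappa\Delta$ and $w_n\to1/\theta>D/17$. Any sufficiently small $\rho$ proves the statement.

*Part iii.* For $j\ge1$, take the example of part i with parameter $4^{-j}$. Rescale and translate it so that its domain $\Omega^{(j)}$ lies in the ball of radius $2^{-j}/100$ centred at $(2^{-j},0,\dots,0)$. Call the resulting measures $\mu^{(j)}$ and $\nu^{(j)}$. TTC commutes with these transformations, so $\mu^{(j)}$ is still a fixed point.

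Set $\nu=\sum_{i\ge1}2^{-i}\nu^{(i)}$. For $\theta=2^{-j}$, take

$$\mu=\nu+2^{-j}\big(\mu^{(j)}-\nu^{(j)}\big).$$

The rescaled potential vanishes somewhere in $\Omega^{(j)}$, so it is bounded there in absolute value by $\operatorname{diam}\Omega^{(j)}$. This is smaller than the distance from $\Omega^{(j)}$ to every other $\Omega^{(i)}$. Its restriction to $\Omega^{(j)}$ therefore has a 1-Lipschitz extension that vanishes on all the other $\Omega^{(i)}$.

Since (1) depends only on $\mu-\nu$, this extension is a potential for $(\mu,\nu)$, and

$$\theta W_1(\mu,\nu)=4^{-j}W_1(\mu^{(j)},\nu^{(j)}).$$

The TTC step thus preserves $\mu^{(j)}$ and leaves every other component in place. Hence $\mu$ is a fixed point. ∎
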